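# A SHORT PROOF OF BOOTSTRAP VALIDITY IN LARGE-SCALE FUNCTIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Xue and Yao (2021) showed that a multiplier bootstrap calibrates a decorrelated score test for any subset of exponentially many functional predictors, uniformly over all levels. We give a short, self-contained proof under their conditions. It rests on an algebraic identity for a logistic approximation to the indicator of a cube. The identity yields one comparison inequality that serves for both the statistic and its bootstrap version. All estimation errors are bounded deterministically on a single event. No high-dimensional central limit theorem, Gaussian comparison theorem, anti-concentration inequality, or oracle inequality is quoted.

*Key words and phrases:* Decorrelated score, functional linear regression, high dimensions, Lindeberg method, logistic smoothing, multiplier bootstrap.

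## 1. Introduction

A large-scale functional linear regression (FLR) relates a scalar response to $p_n$ random curves on a compact interval $T$ through

$$Y_i=\sum_{j=1}^{p_n}\int_T X_{ij}(t)\beta_j(t)\,dt+\epsilon_i,\qquad i=1,\ldots,n. \tag{1.1}$$

The observations are independent and identically distributed (i.i.d.), the curves are centered, and $\beta_j=0$ for $j>q_n$. The error is independent of the curves, with mean zero and variance $\sigma^2>0$. Xue and Yao (2021) test whether a given set of the $\beta_j$ vanishes, using the largest coordinate of the decorrelated score of Ning and Liu (2017). Their main result, Theorem 2 of that paper, justifies a Gaussian multiplier bootstrap for this statistic when $\log p_n\asymp n^\beta$ with $\beta<1/9$. Zhang and Cheng (2017) treat a related problem with scalar predictors. Xue and Yao (2024) and Xue and Zhang (2026) treat other functional models with different scores.

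The established route to such results is the theory of Chernozhukov, Chetverikov and Kato (2013, 2014, 2015, 2017). It combines three theorems: a Gaussian approximation for maxima of sums, a comparison of Gaussian maxima with different covariances, and an anti-concentration inequality. The proofs involve arrays of third derivatives, their stability under shifts, truncation of the summands, and Gaussian interpolation. Sharper approximations, with more elaborate proofs, are given by Koike (2019), Chernozhukov et al. (2026), and He and Cheng (2026), among others.

Our contribution is a proof of the theorem of Xue and Yao that needs none of this machinery. The three theorems are replaced by Proposition 1, whose proof consists of the factorization $1+y^3=(1+y)(1-y+y^2)$, scalar moment expansions, and one integration by parts. The regression part uses one event of high probability, and it never analyzes the covariance matrix of the estimated scores. The only outside tools are the textbook facts listed in Appendix B. The original proof is in an online supplement that we have not seen, so our comparison is with the published article and the theory on which it draws.

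Several ingredients are due to others. The logistic smoothing is that of Chernozhukov et al. (2026); see also He and Cheng (2026, Section 3.2). Our integration by parts is a version of the anti-concentration argument of Chernozhukov and Koike (2026, Section 2.1), carried out at a fixed smoothing level. The replacement method is Lindeberg's (1922), and Chatterjee (2005) applied it to smoothed maxima. The estimation bounds adapt arguments of Loh and Wainwright (2015), Candes and Tao (2007), and Bickel, Ritov and Tsybakov (2009). The reduction to an ideal score and the treatment of the random quantile follow Ning and Liu (2017) and Chernozhukov, Chetverikov and Kato (2013). What we believe to be new is the use of the exact identity (4.2) in the replacement step, and the short proof that results.

## 2. Error Bounds for the Group Penalized Estimator

From now on we omit the subscript $n$ from $p,q$ and from the deterministic tuning parameters $s,\lambda,R,\tau$. The positive constants $c,C$ do not depend on $n$. For $x,y\in\mathbb R^n$, put $\langle x,y\rangle_n=x'y/n$ and $\|x\|_n^2=\langle x,x\rangle_n$. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix, and

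$$\ell=\log(ps),\qquad \nu=(\ell/n)^{1/2}.$$

Let $\theta_{ijk}$ and $\eta_{jk}$ be the $k$th coefficients of $X_{ij}$ and $\beta_j$ in a fixed orthonormal basis of $L^2(T)$, and let $\omega_{jk}=\mathbb E\theta_{ijk}^2>0$. Set $\Theta_j=(\theta_{ijk})_{i\le n,k\le s}$, $\Theta=(\Theta_1,\ldots,\Theta_p)$, and $\eta=(\eta_{jk})_{j\le p,k\le s}$. Then (1.1) reads

$$Y=\Theta\eta+\epsilon+r,\qquad r_i=\sum_{j\le q}\sum_{k>s}\theta_{ijk}\eta_{jk}.$$

For a penalty function $\rho_\lambda$ and a radius $R\ge\|\eta\|_1$, the estimator $\hat\eta$ is any local minimizer over $\{v:\|v\|_1\le R\}$ of

$$Q(v)=\tfrac12\|Y-\Theta v\|_n^2+\mathcal P(v),\qquad \mathcal P(v)=\sum_{j\le p}\rho_{\lambda\sqrt s}(\|\Theta_jv_j\|_n). \tag{2.1}$$

Fix a nonempty set $\mathcal H\subseteq\{1,\ldots,p\}$ to be tested, and let $N=|\mathcal H|s$. Let $E$ consist of the $N$ columns of $\Theta$ that belong to $\mathcal H$, and let $F$ consist of the others. Their rows are $E_i'$ and $F_i'$. Terms involving $F$ are zero when $\mathcal H$ contains every index.

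We also label the columns of $\Theta$ by a single index $k$, using $l$ or $m$ for those of $E$, and write $\omega_k$ for their variances. Define

$$\Lambda=\operatorname{diag}(\omega_k^{1/2}),\qquad \breve I=\Lambda^{-1}\mathbb E(\Theta'\Theta/n)\Lambda^{-1},$$

$$w_l=\{\mathbb E(F_iF_i')\}^{-1}\mathbb E(F_iE_{il}),\qquad u_{il}=\omega_l^{-1/2}(w_l'F_i-E_{il}).$$

The matrix $J=(\mathbb Eu_{il}u_{im})_{l,m\le N}$ is the standardized partial information matrix. The subGaussian and sub-exponential norms are $\|V\|_{\phi_1}=\sup_{k\ge1}k^{-1/2}\|V\|_{L^k}$ and $\|V\|_{\phi_2}=\sup_{k\ge1}k^{-1}\|V\|_{L^k}$. The model conditions of Xue and Yao (2021) are as follows.

**(A1)** $\sup_j\sum_{k\ge1}\omega_{jk}\le C$ and $\lambda_{\min}(\Lambda)\ge cs^{-a/2}$, where $a>1$.

**(A2)** The variables $\epsilon_i$, $\omega_{jk}^{-1/2}\theta_{ijk}$ ($j\le p$, $k\ge1$), and $u_{il}$ ($l\le N$) have $\phi_1$ norms at most $C$.

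**(A3)** The eigenvalues of $\breve I$ lie in a fixed interval $[m_0,m_1]$ with $m_0>m_1\mu/2$, where $\mu$ is given by (P5).

**(A4)** The eigenvalues of $J$ lie in $[c,C]$.

**(A5)** $\log p\asymp n^\beta$, where $0<\beta<1/9$.

**(A6)** $\sup_{j\le q}\sum_{k\ge1}k^{2\delta}\eta_{jk}^2\le C$, where $\delta>0$.

Their penalty conditions (P1)–(P5) and rate conditions (B1)–(B3) are recalled in Appendix A.

**Remark 1.** We make two conventions explicit. First, $q\ge1$ and $R$ is bounded away from zero, in line with the choice $R\asymp q$ of Xue and Yao. Only $\beta_j=0$ for $j>q$ is used, so the model with no signal is covered. Second, (B3) prescribes $\tau\asymp\nu$ without naming a constant. As is customary for the Dantzig selector, we read this as $K_0\nu\le\tau\le C\nu$ with a sufficiently large $K_0$, specified after Lemma 1. Its only role is to make the true $w_l$ feasible in (3.1). Feasibility can fail for small constants, even with independent Gaussian coefficients, and we make no claim for such a choice.

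**Theorem 1.** *Assume* (A1)–(A3), (A5), (A6), (B1), (B3), *and* (P1)–(P5). *For large $n$, with probability at least $1-e^{-\ell}$, all local minimizers of* (2.1) *satisfy*

$$\|\Lambda(\hat\eta-\eta)\|_2\le C\lambda(sq)^{1/2},\qquad \|\Lambda(\hat\eta-\eta)\|_1\le C\lambda sq.$$

By (A1), removing $\Lambda$ costs a factor $Cs^{a/2}$. This recovers both bounds in Theorem 1 of Xue and Yao (2021).

## 3. Validity of the Bootstrapped Score Test

The null hypothesis is $H_0:\beta_j=0$ for all $j\in\mathcal H$. Each $w_l$ is estimated by a Dantzig selector,

$$\hat w_l\in\operatorname{argmin}\Big\{\|v\|_1:\ \Big\|n^{-1}\sum_{i=1}^nF_i(v'F_i-E_{il})\Big\|_\infty\le\tau\Big\}. \tag{3.1}$$

Any measurable choices of $\hat\eta$ and $\hat w_l$ are allowed. Let $\hat\eta_F$ be the part of $\hat\eta$ that corresponds to $F$, and put

$$\hat\omega_l=n^{-1}\sum_{i=1}^nE_{il}^2,\qquad \hat u_{il}=\hat\omega_l^{-1/2}(\hat w_l'F_i-E_{il}),\qquad \hat\epsilon_i=Y_i-F_i'\hat\eta_F.$$

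With $\hat S_i=(\hat u_{il}\hat\epsilon_i)_{l\le N}$, the score vector and its bootstrap version are

$$\hat T^*=n^{-1/2}\sum_{i=1}^n\hat S_i,\qquad \hat T_e^*=n^{-1/2}\sum_{i=1}^ne_i\hat S_i.$$

Here the $e_i$ are i.i.d. $N(0,1)$ and independent of the data. Write $P_e$ for probability given the data, and let $c_B(\alpha)=\inf\{t:P_e(\|\hat T_e^*\|_\infty\le t)\ge1-\alpha\}$.

**Theorem 2.** *Assume* (A1)–(A6), (B1)–(B3), (P1)–(P5), *and $H_0$. There is a deterministic sequence $\zeta_n\to0$ such that, for large $n$, with probability at least $1-e^{-\ell}$,*

$$\sup_{t\ge0}\big|P(\|\hat T^*\|_\infty\le t)-P_e(\|\hat T_e^*\|_\infty\le t)\big|\le\zeta_n.$$

*Moreover,*

$$\lim_{n\to\infty}\ \sup_{0<\alpha<1}\big|P\{\|\hat T^*\|_\infty>c_B(\alpha)\}-\alpha\big|=0.$$

This is Theorem 2 of Xue and Yao (2021), for every $\mathcal H$ and the whole range $\beta<1/9$. Since $e^{-\ell}$ is summable in $n$, the random Kolmogorov distance tends to zero almost surely as well as in probability.

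## 4. One Comparison for the Statistic and Its Bootstrap

Extend each $x\in\mathbb R^N$ to $2N$ coordinates by $x_{N+l}=-x_l$, so that $\|x\|_\infty=\max_kx_k$. Covariance matrices are extended accordingly. For $\gamma>0$ and $t\in\mathbb R$, define

$$f_t(x)=\Big\{1+\sum_{k=1}^{2N}e^{\gamma(x_k-t)}\Big\}^{-1},\qquad \pi_k(x)=e^{\gamma(x_k-t)}f_t(x). \tag{4.1}$$

The function $f_t$ approximates $\mathbf 1\{\|x\|_\infty\le t\}$, and the positive weights $\pi_k$ sum to $1-f_t$. Put $y=\sum_k\pi_k(z)(e^{\gamma x_k}-1)$. Then (4.1) gives $f_t(z)=(1+y)f_t(z+x)$, and multiplication by $1-y+y^2$ yields

$$f_t(z+x)=f_t(z)(1-y+y^2)-y^3f_t(z+x). \tag{4.2}$$

The remainder is at most $|y|^3$ in absolute value, however large $x$ is, and the weights in $y$ do not depend on $x$. Its expectation for random $x$ is therefore controlled one coordinate at a time. This is why neither truncation nor a stability estimate is needed.

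**Proposition 1.** *Let $\ell\ge\max(1,\log N)$. Let $Z$ be a centered Gaussian vector in $\mathbb R^N$ whose covariance $\Sigma$ satisfies $M^{-1}\le\Sigma_{ll}\le M$ for all $l$, and set $\Psi(t)=\mathbb Ef_t(Z)$. Let $U$ have the law of $n^{-1/2}\sum_{i\le n}\xi_i$, where the $\xi_i$ are i.i.d. and centered, with covariance $\Gamma$ and $\max_l\|\xi_{il}\|_{\phi_2}\le M$. There is a constant $C$, depending only on $M$, such that for $0<\gamma\le\sqrt n/C$, any $d\ge0$, and any random vector $W$ defined jointly with $U$,*

$$\begin{aligned}\sup_{t\in\mathbb R}\big|P(\|W\|_\infty\le t)-\Psi(t)\big|\le{}&C\Big(\gamma^2\|\Gamma-\Sigma\|_\infty+\frac{\gamma^3}{\sqrt n}+\frac{\ell^{3/2}}{\gamma}+d\sqrt\ell+e^{-\ell}\Big)\\&+P(\|W-U\|_\infty>d).\end{aligned}$$

For $\gamma=(\ell^3n)^{1/8}$, the second and third terms in parentheses both equal $(\ell^9/n)^{1/8}$. The sharper results cited in Section 1 allow larger dimensions, but this bound covers exactly the range in (A5). It also applies to the bootstrap, because a centered Gaussian vector has the law of a normalized sum of $n$ independent copies of itself.

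## Appendix

## A. Conditions on the Penalty and the Rates

The penalty satisfies the following conditions, with fixed $L,\mu>0$.

**(P1)** $\rho_\lambda$ is even and $\rho_\lambda(0)=0$.

**(P2)** $\rho_\lambda$ is nondecreasing on $[0,\infty)$.

**(P3)** $\rho_\lambda(t)/t$ is nonincreasing on $(0,\infty)$.

**(P4)** $\rho_\lambda$ is differentiable away from zero, and $\rho_\lambda'(0+)=L\lambda$.

**(P5)** $\rho_\lambda(t)+\mu t^2/2$ is convex.

Let $\rho_n$ be the largest number of nonzero entries in any $w_l$. The rate conditions are as follows.

**(B1)** Each of $n^\beta q^2s^{a+1-\delta}$, $n^{2\beta}q^2s^{a/2+1-\delta}$, $n^{5\beta/2-1/2}Rqs^{a/2+1}$, $n^{3\beta/2-1/2}Rqs^{a+1}$, and $n^{\beta+1/2}qs^{-\delta}\log s$ tends to zero.

**(B2)** Each of $n^{3\beta/2}\rho_nqs^{3a/2-\delta}\log s$, $n^{5\beta/2-1/2}\rho_nq^2s^{2a+1-\delta}$, $n^{2\beta-1/2}(\log n)^{1/2}\rho_ns^{3a/2}$, and $n^{3\beta-1}R\rho_nqs^{2a+1}$ tends to zero.

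**(B3)** Each of $\lambda n^\beta qs^{a+1}$, $\lambda n^{2\beta}qs^{a/2+1}$, $\lambda n^{5\beta/2-1/2}\rho_nqs^{2a+1}$, $n^{\beta/2-1/2}R/\lambda$, and $qs^{-\delta}/\lambda$ tends to zero, and $\tau\asymp\nu$.

We need only a few consequences. The fourth term of (B1) gives $s=o(\sqrt n)$, so $\ell\asymp n^\beta$. That term, (A5), and the last two limits in (B3) then give

$$\ell^9=o(n),\qquad s\nu=o(1),\qquad (1+R)\nu+qs^{-\delta}=o(\lambda). \tag{A.1}$$

By (B3), $\lambda\to0$ and hence $s\to\infty$. The fifth term of (B1), the third of (B2), and the first two of (B3) now give, in that order,

$$\sqrt n\,qs^{-\delta}=o(\ell^{-1}),\quad \rho_ns^{3a/2}\nu=o(\ell^{-3/2}),\quad \lambda qs^{a+1}=o(\ell^{-1}),\quad \lambda qs=o(\ell^{-2}). \tag{A.2}$$

## B. Auxiliary Lemmas

We use the following standard facts; see Vershynin (2018, Chapters 2 and 7).

1. If $\|V\|_{\phi_1}\le M$, then $P(|V|>x)\le2e^{-cx^2/M^2}$. A product of two such variables has $\phi_2$ norm at most $2M^2$. If $\|V\|_{\phi_2}\le M$, then $\mathbb Ee^{c|V|/M}\le2$.
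2. (Bernstein's inequality.) If the $V_i$ are independent and centered with $\|V_i\|_{\phi_2}\le M$, then $P(|n^{-1}\sum_iV_i|>Mx)\le2e^{-cnx^2}$ for $0<x\le1$.
3. If $Z$ is a centered Gaussian vector in $\mathbb R^N$ with a possibly singular covariance $\Sigma$, then $\mathbb E\|Z\|_\infty\le\{2\log(2N)\max_k\Sigma_{kk}\}^{1/2}$. Also, $\mathbb E\{Z_kh(Z)\}=\sum_m\Sigma_{km}\mathbb E\partial_mh(Z)$ for smooth bounded $h$ with bounded gradient.

Let $g_k$ be the $k$th column of $\Theta\Lambda^{-1}$, and let $u_l=(u_{il})_{i\le n}$ and $\hat u_l=(\hat u_{il})_{i\le n}$. Let $\mathcal V$ be the family of $n$-vectors that consists of $\epsilon$, $s^\delta r/q$, all $g_k$, and all $u_l$.

**Lemma 1.** *Under the conditions of Theorem 1, there is a constant $K$, depending only on the constants in* (A1), (A2), *and* (A6), *with the following property. For large $n$, there is an event $\Omega$ of probability at least $1-e^{-\ell}$ on which*

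$$\|V\|_\infty\le K\sqrt\ell,\qquad |\langle V,\tilde V\rangle_n-\mathbb EV_1\tilde V_1|\le K\nu\qquad\text{for all }V,\tilde V\in\mathcal V, \tag{B.1}$$

$$\max_{l,m}\Big|n^{-1}\sum_i\epsilon_i^2u_{il}u_{im}-\sigma^2J_{lm}\Big|\le C\ell\nu. \tag{B.2}$$

*Proof.* The triangle and Cauchy–Schwarz inequalities give

$$\|r_i\|_{\phi_1}\le C\sum_{j\le q}\sum_{k>s}\omega_{jk}^{1/2}|\eta_{jk}|\le Cqs^{-\delta}.$$

Thus each member of $\mathcal V$ has i.i.d. entries of bounded $\phi_1$ norm. We have $|\mathcal V|\le4e^\ell$ and, for large $n$, $n\le e^\ell$. Facts 1 and 2 and a union bound give (B.1) with probability at least $1-e^{-\ell}/2$ when $K$ is large.

The difference in (B.2) equals

$$n^{-1}\sum_i\epsilon_i^2(u_{il}u_{im}-J_{lm})+J_{lm}(\|\epsilon\|_n^2-\sigma^2).$$

The second term is $O(\nu)$ under (B.1). Given any $\epsilon$ with $\|\epsilon\|_\infty\le K\sqrt\ell$, the summands of the first term are independent and centered, with $\phi_2$ norms at most $C\ell$. Fact 2 and a union bound show that this term is $O(\ell\nu)$ for all $l,m$, with conditional probability at least $1-e^{-\ell}/2$. ∎

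We take $K_0=K\bar\omega$ in Remark 1, where $\bar\omega$ is a constant that bounds all $\omega_k$. On $\Omega$, every $O(\cdot)$ and $o(\cdot)$ below stands for a deterministic bound that is uniform in all indices. By (B.1), on $\Omega$ we have $\|V\|_n\le C$ for $V\in\mathcal V$, and

$$\big|\|\Theta v\|_n^2-(\Lambda v)'\breve I(\Lambda v)\big|\le K\nu\|\Lambda v\|_1^2\qquad\text{for all }v. \tag{B.3}$$

**Lemma 2.** *Under the conditions of Theorem 2, on $\Omega$,*

$$\hat\omega_l^{-1/2}\le Cs^{a/2},\qquad \|\hat u_l-u_l\|_\infty=o(\ell^{-1}),\qquad \sqrt n\,|\langle\hat u_l-u_l,\epsilon\rangle_n|=o(\ell^{-1}).$$

*Proof.* The first bound follows from (A1) and $\hat\omega_l/\omega_l=\|g_l\|_n^2=1+O(\nu)$.

Since $\mathbb E(F_iu_{il})=0$, (B.1) shows that $w_l$ is feasible in (3.1). Put $v=\hat w_l-w_l$. Feasibility of both vectors gives $\|Fv\|_n^2\le2\tau\|v\|_1$. Because $\|\hat w_l\|_1\le\|w_l\|_1$, at least half of $\|v\|_1$ lies on the support of $w_l$, so $\|v\|_1^2\le4\rho_n\|v\|_2^2$. Together with (A1), (A3), and (B.3), these bounds yield

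$$\|v\|_1^2\le C\rho_ns^a\big(\|Fv\|_n^2+\nu\|v\|_1^2\big)\le C\rho_ns^a\nu\big(\|v\|_1+\|v\|_1^2\big).$$

As $\rho_ns^a\nu\to0$, we obtain $\|v\|_1\le C\rho_ns^a\nu$. Now

$$\hat u_l-u_l=\{(\omega_l/\hat\omega_l)^{1/2}-1\}u_l+\hat\omega_l^{-1/2}Fv$$

is a linear combination of $u_l$ and the $g_k$. By (A.1) and (A.2), its coefficients have absolute sum at most $C(\nu+\rho_ns^{3a/2}\nu)=o(\ell^{-3/2})$. Each vector $V$ in the combination is uncorrelated with $\epsilon$, so (B.1) bounds both $\|V\|_\infty$ and $\sqrt n|\langle V,\epsilon\rangle_n|$ by $K\sqrt\ell$. ∎

## C. Proofs of the Main Results

**Proof of Theorem 1.** Write $\bar\lambda=\lambda\sqrt s$ and $\rho=\rho_{\bar\lambda}$. The function $\rho$ is continuous by (P5), so (P1), (P3), and (P4) give $\rho(t)\le L\bar\lambda t$ for $t\ge0$. For $0<t'<t$, (P2) and (P3) give $0\le\rho(t)-\rho(t')\le(t-t')\rho(t')/t'$. Hence $\rho$ is $L\bar\lambda$-Lipschitz. Also, a convex function lies above its right tangent at zero, so

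$$\rho(t)+\mu t^2/2\ge L\bar\lambda t,\qquad t\ge0. \tag{C.1}$$

Work on $\Omega$, and put $\Delta=\hat\eta-\eta$, $x=\Lambda\Delta$, and $t_j=\|\Theta_j\Delta_j\|_n$. Consider the quadratic form $A(v)=\|\Theta v\|_n^2-\mu\sum_j\|\Theta_jv_j\|_n^2$. By (P2) and (P5), $Q-A/2$ is convex. The segment from $\hat\eta$ to $\eta$ is feasible, so for small $\vartheta>0$,

$$Q(\hat\eta)\le Q(\hat\eta-\vartheta\Delta)\le(1-\vartheta)Q(\hat\eta)+\vartheta Q(\eta)-\tfrac12\vartheta(1-\vartheta)A(\Delta).$$

Subtract $Q(\hat\eta)$, divide by $\vartheta$, and let $\vartheta\downarrow0$ to obtain $A(\Delta)/2\le Q(\eta)-Q(\hat\eta)$. Expanding the square in $Q$ and using the Lipschitz bound for $j\le q$ gives

$$\|\Theta\Delta\|_n^2-\frac\mu2\sum_jt_j^2+\sum_{j>q}\rho(t_j)\le\langle\epsilon+r,\Theta\Delta\rangle_n+L\bar\lambda\sum_{j\le q}t_j. \tag{C.2}$$

By (B.1) and (A.1), $|\langle\epsilon+r,g_k\rangle_n|\le K\nu+Cqs^{-\delta}=o(\lambda)$. Thus the inner product in (C.2) is at most $o(\lambda)\|x\|_1$. Since $\|x\|_1\le CR$, (B.3) and (A.1) give

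$$\|\Theta\Delta\|_n^2\ge m_0\|x\|_2^2-o(\lambda)\|x\|_1.$$

Applied to a single block, (B.3) gives

$$(m_0-Ks\nu)\|x_j\|_2^2\le t_j^2\le(m_1+Ks\nu)\|x_j\|_2^2. \tag{C.3}$$

In particular, $\|x\|_1\le C\sqrt s\sum_jt_j$. By (A3), we can fix $\kappa\in(0,\mu/2]$ with $\mu/2+2\kappa<m_0/m_1$. For large $n$, (C.2) then implies

$$2\kappa\sum_jt_j^2+\sum_{j>q}\rho(t_j)\le o(\bar\lambda)\sum_jt_j+L\bar\lambda\sum_{j\le q}t_j.$$

By (C.1), $\kappa t^2+\rho(t)\ge c_1\bar\lambda t$, where $c_1=2\kappa L/\mu$. Use this for $j>q$, add $c_1\bar\lambda\sum_{j\le q}t_j$ to both sides, and absorb the $o(\bar\lambda)$ term. The result is

$$\kappa\sum_jt_j^2+\frac{c_1\bar\lambda}2\sum_jt_j\le C\bar\lambda\sum_{j\le q}t_j\le C\bar\lambda\Big(q\sum_jt_j^2\Big)^{1/2}.$$

Hence $\sum_jt_j^2\le C\bar\lambda^2q$ and $\sum_jt_j\le C\bar\lambda q$. Both assertions follow on $\Omega$ from (C.3). ∎

**Proof of Proposition 1.** *Step 1: Replacement.* Put $\vartheta=\gamma/\sqrt n$ and $D_k=e^{\vartheta\xi_{1k}}-1$. For $\vartheta\le1/C$, Fact 1 and the scalar Taylor expansion of the exponential give

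$$\mathbb ED_k=\tfrac12\vartheta^2\Gamma_{kk}+O(\vartheta^3),\qquad \mathbb ED_kD_m=\vartheta^2\Gamma_{km}+O(\vartheta^3),\qquad \mathbb E|D_k|^3=O(\vartheta^3).$$

Fix $z$ and apply (4.2) with $x=\xi_1/\sqrt n$, so that $y=\sum_k\pi_kD_k$ with $\pi_k=\pi_k(z)$. Since $\sum_k\pi_k\le1$, Jensen's inequality gives $|y|^3\le\sum_k\pi_k|D_k|^3$. Therefore, uniformly in $z$ and $t$,

$$\mathbb Ef_t(z+\xi_1/\sqrt n)=f_t(z)\Big\{1-\frac{\vartheta^2}2\sum_k\pi_k\Gamma_{kk}+\vartheta^2\sum_{k,m}\pi_k\pi_m\Gamma_{km}\Big\}+O(\vartheta^3).$$

The same formula holds with $(Z,\Sigma)$ in place of $(\xi_1,\Gamma)$. The two expectations thus differ by at most $C(\vartheta^2\|\Gamma-\Sigma\|_\infty+\vartheta^3)$. Replace the $\xi_i$ one at a time by independent copies of $Z$, conditioning each time on the other summands. This gives

$$\sup_t|\mathbb Ef_t(U)-\Psi(t)|\le C\big(\gamma^2\|\Gamma-\Sigma\|_\infty+\gamma^3/\sqrt n\big). \tag{C.4}$$

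*Step 2: The slope of $\Psi$.* From (4.1), $\partial_m\pi_k=\gamma\pi_k(\mathbf 1\{k=m\}-\pi_m)$ and $\partial_tf_t=\gamma f_t(1-f_t)$. Evaluate these functions at $Z$. Fact 3, the inequality $\Sigma_{km}\le(\Sigma_{kk}+\Sigma_{mm})/2$, and $\sum_k\pi_k=1-f_t$ give

$$\begin{aligned}\mathbb E\|Z\|_\infty\ge\mathbb E\sum_kZ_k\pi_k&=\gamma\,\mathbb E\Big(\sum_k\Sigma_{kk}\pi_k-\sum_{k,m}\Sigma_{km}\pi_k\pi_m\Big)\\&\ge\gamma\,\mathbb E\Big(f_t\sum_k\Sigma_{kk}\pi_k\Big)\ge\Psi'(t)/M.\end{aligned}$$

Thus $0<\Psi'\le C\sqrt\ell$.

*Step 3: Removal of the smoothing.* Let $b=d+2\ell/\gamma$, and suppose that $\|W-U\|_\infty\le d$. If $\|W\|_\infty\le t$, then $f_{t+b}(U)\ge1-2Ne^{-2\ell}$. Otherwise, $f_{t-b}(U)\le e^{-2\ell}$. In both cases,

$$f_{t-b}(U)-2e^{-\ell}\le\mathbf 1\{\|W\|_\infty\le t\}\le f_{t+b}(U)+2e^{-\ell}.$$

Take expectations, allowing $P(\|W-U\|_\infty>d)$ for the excluded event. Then apply (C.4) and $|\Psi(t\pm b)-\Psi(t)|\le Cb\sqrt\ell$. ∎

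**Proof of Theorem 2.** *Step 1: Reduction to the ideal score.* Let

$$S_i=(u_{il}\epsilon_i)_{l\le N},\qquad U=n^{-1/2}\sum_iS_i,\qquad U_e=n^{-1/2}\sum_ie_iS_i.$$

Under $H_0$, we have $\hat\epsilon-\epsilon=r-F\Delta_F$, where $\Delta_F=\hat\eta_F-\eta_F$. On $\Omega$, (B.1), Theorem 1, and (A.2) give

$$\|r\|_\infty\le\|r\|_2\le C\sqrt n\,qs^{-\delta}=o(\ell^{-1}),\qquad \|F\Delta_F\|_\infty\le K\sqrt\ell\,\|\Lambda\Delta\|_1=o(\ell^{-1}).$$

Lemma 2 gives $\|\hat u_l\|_n\le C$. Write

$$\hat T_l^*-U_l=\sqrt n\langle\hat u_l-u_l,\epsilon\rangle_n+\sqrt n\langle\hat u_l,r\rangle_n-\sqrt n\langle\hat u_l,F\Delta_F\rangle_n.$$

The first term is $o(\ell^{-1})$ by Lemma 2. The second is bounded in absolute value by $\|\hat u_l\|_n\|r\|_2=o(\ell^{-1})$. By the constraint in (3.1), Theorem 1, and (A.2), the third is bounded in absolute value by

$$\sqrt n\,\hat\omega_l^{-1/2}\tau\|\Delta\|_1\le C\sqrt\ell\,\lambda qs^{a+1}=o(\ell^{-1/2}).$$

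Given data in $\Omega$, the $l$th coordinate of $\hat T_e^*-U_e$ is centered Gaussian. Its standard deviation is

$$\Big\{n^{-1}\sum_i(\hat S_{il}-S_{il})^2\Big\}^{1/2}\le\|\hat u_l\|_n\|\hat\epsilon-\epsilon\|_\infty+\|\hat u_l-u_l\|_\infty\|\epsilon\|_n=o(\ell^{-1}).$$

A centered Gaussian variable exceeds $2\sqrt\ell$ standard deviations in absolute value with probability at most $2e^{-2\ell}$, and $N\le e^\ell$. Hence there is a deterministic $d=o(\ell^{-1/2})$ such that, on $\Omega$,

$$\|\hat T^*-U\|_\infty\le d,\qquad P_e(\|\hat T_e^*-U_e\|_\infty>d)\le2e^{-\ell}. \tag{C.5}$$

*Step 2: Two applications of Proposition 1.* Take $\Sigma=\sigma^2J$ and $\gamma=(\ell^3n)^{1/8}=o(\sqrt n)$. The diagonal entries of $\Sigma$ are bounded above and away from zero by (A4).

First take $W=\hat T^*$ and $\xi_i=S_i$. These vectors are i.i.d. and centered, their coordinates have bounded $\phi_2$ norms, and $\Gamma=\Sigma$. By (C.5), $P(\|W-U\|_\infty>d)\le e^{-\ell}$.

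Next condition on data in $\Omega$, and take the pair $(\hat T_e^*,U_e)$ for $(W,U)$. Now the $\xi_i$ are centered Gaussian with covariance $\Gamma=n^{-1}\sum_iS_iS_i'$. By (B.2), their coordinates have bounded variances, and

$$\gamma^2\|\Gamma-\Sigma\|_\infty\le C\gamma^2\ell\nu=C(\ell^9/n)^{1/4}.$$

Set $\zeta_n=C\{(\ell^9/n)^{1/8}+d\sqrt\ell+e^{-\ell}\}$ with $C$ large, so that $\zeta_n\to0$. The two applications give

$$\sup_t|P(\|\hat T^*\|_\infty\le t)-\Psi(t)|\le\frac{\zeta_n}2,\qquad \sup_t|P_e(\|\hat T_e^*\|_\infty\le t)-\Psi(t)|\le\frac{\zeta_n}2\ \text{ on }\Omega. \tag{C.6}$$

The first assertion follows from the triangle inequality.

*Step 3: The level.* The function $\Psi$ is a deterministic, continuous, strictly increasing distribution function. By the first bound in (C.6), the variable $B=\Psi(\|\hat T^*\|_\infty)$ is within $\zeta_n/2$ of the uniform law in Kolmogorov distance. The second bound, used at $c_B(\alpha)$ and as $t\uparrow c_B(\alpha)$, gives

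$$|\Psi\{c_B(\alpha)\}-(1-\alpha)|\le\zeta_n/2\quad\text{on }\Omega.$$

Therefore,

$$P(B>1-\alpha+\zeta_n/2)-e^{-\ell}\le P\{\|\hat T^*\|_\infty>c_B(\alpha)\}\le P(B>1-\alpha-\zeta_n/2)+e^{-\ell}.$$

The middle probability thus differs from $\alpha$ by at most $\zeta_n+e^{-\ell}$, for every $\alpha\in(0,1)$. ∎

## References

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics* **37**, 1705–1732.

Candes, E. and Tao, T. (2007). The Dantzig selector: Statistical estimation when p is much larger than n. *The Annals of Statistics* **35**, 2313–2351.

Chatterjee, S. (2005). A simple invariance theorem. *arXiv:math/0508213*.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics* **41**, 2786–2819.

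Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *The Annals of Statistics* **42**, 1564–1597.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* **162**, 47–70.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *The Annals of Probability* **45**, 2309–2352.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. *arXiv:2611.21474*.

Chernozhukov, V. and Koike, Y. (2026). Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. *arXiv:2612.24214*.

He, H. and Cheng, G. (2026). The optimal rate in the high-dimensional central limit theorem for rectangles. *arXiv:2612.19649*.

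Koike, Y. (2019). Notes on the dimension dependence in high-dimensional central limit theorems for hyperrectangles. *arXiv:1911.00160*.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* **15**, 211–225.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research* **16**, 559–616.

Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *The Annals of Statistics* **45**, 158–195.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

Xue, K. and Yao, F. (2021). Hypothesis testing in large-scale functional linear regression. *Statistica Sinica* **31**, 1101–1123.

Xue, K. and Yao, F. (2024). Inference on large-scale partially functional linear model with heterogeneous errors. *Statistica Sinica* **34**, 679–697.

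Xue, K. and Zhang, R. (2026). Inference on large-scale generalized functional linear model. *Statistica Sinica* **36**, 1521–1540.

Zhang, X. and Cheng, G. (2017). Simultaneous inference for high-dimensional linear models. *Journal of the American Statistical Association* **112**, 757–768.
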